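# ALTERNATING PROXIMAL PENALTY ALGORITHMS WITH ANY NUMBER OF BLOCKS: CONVERGENCE AND THE ROLE OF THE COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch, Cabot, Frankel and Peypouquet proved the weak convergence of an alternating proximal algorithm, with penalty parameters $1/\gamma_n$, for convex problems with two linearly coupled blocks. We study the same algorithm for a solvable problem

$$\min\{f_1(x^1)+\dots+f_m(x^m):\ A_1x^1+\dots+A_mx^m=0\}$$

in Hilbert spaces. For two blocks, and more generally for pairwise constraints, either their qualification condition can be dropped, or their growth condition can be replaced by $\gamma_n\to0$, $\sum\gamma_n=+\infty$. For an arbitrary constraint operator with closed range, under the qualification condition, we prove weak convergence for every nonincreasing $(\gamma_n)\in l^2\setminus l^1$, provided the feasible subspace is finite-dimensional or an explicit bilinear form is symmetric on it. Monotonicity of $(\gamma_n)$ is not needed if the $f_i$ are Lipschitz on their domains. When one block determines the others on the feasible subspace, the alternative "finite-dimensional or symmetric" is also necessary for convergence on all such problems. An application to domain decomposition is given.

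## 1. Introduction

Consider real Hilbert spaces $\mathcal X_1,\dots,\mathcal X_m,\mathcal Z$ with $m\ge2$, closed convex proper functions $f_i:\mathcal X_i\to\mathbb R\cup\{+\infty\}$, and bounded linear operators $A_i:\mathcal X_i\to\mathcal Z$. Set $\Phi(x)=\sum_if_i(x^i)$ and $\mathbf Ax=\sum_iA_ix^i$. The problem

$$(\mathcal P)\qquad \min\{\Phi(x):\ \mathbf Ax=0\}$$

is assumed throughout to have a finite value and a nonempty solution set $\mathcal S$. Given costs-to-move $\alpha_i>0$ and a positive sequence $(\gamma_n)$, the blocks $i=1,\dots,m$ are updated in turn:

$$(\mathcal A)\qquad x_n^i=\operatorname*{argmin}_{\zeta\in\mathcal X_i}\Big\{\gamma_nf_i(\zeta)+\frac12\Big\|\sum_{j<i}A_jx_n^j+A_i\zeta+\sum_{j>i}A_jx_{n-1}^j\Big\|^2+\frac{\alpha_i}2\|\zeta-x_{n-1}^i\|^2\Big\}.$$

For $m=2$, Attouch, Cabot, Frankel and Peypouquet [4, Theorem 4.4] proved that $(x_n)$ converges weakly to a solution and that the values $f_i(x_n^i)$ converge. They assume a qualification condition $(QC)$, a summability condition $(\omega_n^-)\in l^1$ (both recalled in section 2), and the growth condition

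$$(G)\qquad \sup_n\Big(\frac1{\gamma_{n+1}}-\frac1{\gamma_n}\Big)<+\infty .$$

Three lines of work surround this theorem.

a) *Diagonal penalization.* The condition on $(\omega_n)$ comes from Cabot [8]. Later developments include [3, 5, 7, 10], where the variables are updated jointly. Tran-Dinh [16] obtains rates for accelerated two-block penalty schemes.

b) *Alternating schemes.* For a fixed penalty parameter, Attouch, Bolte, Redont and Soubeyran [1] treat two blocks and pairwise couplings by Fejér monotonicity. For general block descent on a fixed function, convergence of the iterates is usually derived from a Kurdyka–Łojasiewicz inequality [2]. The direct three-block extension of ADMM can diverge in $\mathbb R^3$ [9], and convergence theorems for it add hypotheses such as strong convexity [15].

c) *Self-contracted curves.* Bounded curves that keep approaching their own future have finite length in finite dimension; see [12, 14] and the variants in [11]. This theory, in particular the induction in [14], motivates section 3. It does not apply to $(\mathcal A)$, whose iterates need not decrease a fixed function and can have infinite length (Remark 4.7).

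To our knowledge, convergence of $(\mathcal A)$ for a general coupling of three or more blocks was not known, even in Euclidean spaces. The obstacle is that a sweep acts on $\mathcal V=\operatorname{Ker}\mathbf A$ through a bilinear form $b$ which, for $m\geq3$, need not be symmetric. Fejér monotonicity is then lost. Our results are the following.

- **Two blocks, or pairwise couplings** (Theorem 4.2). The theorem of [4] holds without $(QC)$. With $(QC)$, weak convergence persists when $(G)$ is replaced by $\gamma_n\to0$ and $(\gamma_n)\notin l^1$.
- **General couplings** (Theorem 4.3, the main result). Assume $(QC)$, that $R(\mathbf A)$ is closed and that $(\gamma_n)\in l^2\setminus l^1$. Assume that $(\gamma_n)$ is nonincreasing or that the $f_i$ are Lipschitz on their domains. Then $(x_n)$ converges weakly to a solution if $\dim\mathcal V<\infty$ or if $b$ is symmetric on $\mathcal V$. In Euclidean spaces this covers all numbers of blocks, all matrices $A_i$ and all $\alpha_i>0$.
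- **Sharpness** (section 5). If $R(\mathbf A)$ is closed and one block determines the others on $\mathcal V$, the last alternative is necessary for convergence on all problems. Also, one cannot drop both the monotonicity and the Lipschitz assumption.

Section 2 fixes the notation. Section 3 proves the estimate that replaces Fejér monotonicity. Convergence is established in section 4 and divergence in section 5. Section 6 treats domain decomposition.

## 2. General setting and notations

Let $\mathcal X=\prod_i\mathcal X_i$ and $\alpha=\min_i\alpha_i$. We fix $\bar x\in\mathcal S$ and subtract a constant so that $\Phi(\bar x)=0$. Set

$$\Psi(x)=\tfrac12\|\mathbf Ax\|^2,\qquad F_n=\gamma_n\Phi+\Psi,\qquad \omega_n=\inf F_n\le0,\qquad\omega_n^-=-\omega_n .$$

The Attouch–Brézis qualification condition is

$$(QC)\qquad \bigcup_{\lambda>0}\lambda(\operatorname{dom}\Phi-\mathcal V)\ \text{ is a closed subspace of }\mathcal X.$$

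The coupling is *pairwise* if $\mathcal Z=\prod_{i<j}\mathcal Z_{ij}$ and the $(i,j)$ component of $\mathbf Ax$ has the form $A_{ij}x^i-B_{ij}x^j$. Every two-block coupling is pairwise.

Define the bilinear form

$$b(u,v)=\sum_i\alpha_i\langle u^i,v^i\rangle+\sum_{j\le i}\langle A_ju^j,A_iv^i\rangle .$$

It satisfies

$$b(u,u)=\sum_i\Big(\alpha_i\|u^i\|^2+\tfrac12\|A_iu^i\|^2\Big)+\Psi(u).\tag{1}$$

Hence $|u|=b(u,u)^{1/2}$ is an equivalent Hilbert norm, and $|b(u,v)|\le\kappa|u||v|$ for some $\kappa\ge1$.

Write $\Delta_n=x_n-x_{n-1}$ and $a_n=\|\mathbf Ax_n\|$. The optimality conditions in $(\mathcal A)$ give $\xi_n\in\partial\Phi(x_n)$ such that

$$b(\Delta_n,u)+\langle\mathbf Ax_{n-1},\mathbf Au\rangle+\gamma_n\langle\xi_n,u\rangle=0\qquad\text{for all }u\in\mathcal X.\tag{2}$$

Taking $u=\Delta_n$ and using (1), we obtain

$$F_n(x_n)+\alpha\|\Delta_n\|^2\le F_n(x_{n-1}).\tag{3}$$

By the Lax–Milgram theorem, there is a bounded linear projection $\Pi$ onto $\mathcal V$ with $b(\Pi x,w)=b(x,w)$ for all $w\in\mathcal V$. Set $v_n=\Pi x_n$. Then

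$$b(v_n-v_{n-1},w)=b(\Delta_n,w)=-\gamma_n\langle\xi_n,w\rangle\qquad\text{for all }w\in\mathcal V.\tag{4}$$

If $R(\mathbf A)$ is closed, both $d(x,\mathcal V)$ and $\|x-\Pi x\|$ are at most $C\|\mathbf Ax\|$. The unnumbered constant $C$ may change from line to line.

The next lemma is a form of the Robinson–Ursescu theorem [13].

**Lemma 2.1.** *Assume $(QC)$. There is $r>0$ with the following property. For $x\in\operatorname{dom}\Phi$, $\delta=d(x,\mathcal V)$ and $\theta\in[0,1]$, we have $\Phi(x)\ge-\delta/r$, and there is $y$ such that*

$$\mathbf Ay=(1-\theta)\mathbf Ax,\qquad\Phi(y)\le\Phi(x)+\frac{\theta\delta}r,\qquad\|y-x\|\le\frac{\theta\delta}r\,(1+\|x-\bar x\|).$$

*Proof.* Let $P$ be the orthogonal projection onto $\mathcal V^\perp$, and let $Y$ be the intersection of $\mathcal V^\perp$ with the subspace in $(QC)$. Put $U=\{u:\|u-\bar x\|\le1,\ \Phi(u)\le1\}$. The set $PU$ is convex, weakly compact and absorbing in $Y$. By Baire's theorem it contains a closed ball of $Y$ with center $0$ and some radius $r>0$.

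We may assume $\delta>0$. Choose $u\in U$ with $Pu=-rPx/\delta$, and set $y=(1-t)x+tu$ with $t=\theta\delta/(\delta+r)$. Then $Py=(1-\theta)Px$ and $\Phi(y)\le\Phi(x)+t(1-\Phi(x))$. For $\theta=1$ we have $y\in\mathcal V$, so $\Phi(y)\ge0$, which gives $\Phi(x)\ge-\delta/r$. The other assertions follow. □

## 3. A substitute for Fejér monotonicity

In this section, $\mathcal H$ is a Hilbert space with norm $|\cdot|$, and $b$ is any bilinear form with $b(u,u)=|u|^2$ and $|b(u,v)|\le\kappa|u||v|$.

### 3.1. Guided paths

A *path* on an integer interval $J=[s,t]$ consists of points $(z_k)_{k\in J}$ and weights $\varepsilon_k\ge|z_k-z_{k-1}|^2$ for $s<k\le t$. For $w\in\mathcal H$ and a subinterval $I=[s',t']$, put

$$q_k(w)=b(z_k-z_{k-1},w-z_k)+\varepsilon_k,\qquad q(I,w)=\sum_{s'<k\le t'}q_k(w),\qquad\varepsilon(I)=\sum_{s'<k\le t'}\varepsilon_k,$$

$$r_0(I,w)=|z_{s'}-w|+\sqrt{\varepsilon(I)},\qquad r(I,w)=\max_{k\in I}|z_k-w|+\sqrt{\varepsilon(I)}.$$

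We call $w$ a *target* on $I$ if $q_k(w)\ge0$ for $s'<k\le t'$. Targets on $I$ form a convex set, and they remain targets on subintervals of $I$.

A *guide* of $I$ is a target $w$ on $I$ with $|w-z_j|^2\le\varepsilon(I)$ for some $j\in I$. The path is *guided* if every subinterval has a guide. Nothing is required of the position of $j$ in $I$.

**Theorem 3.1.** *Assume that $b$ is symmetric or that $d=\dim\mathcal H<\infty$. There is a constant $C$, absolute in the first case and depending only on $(d,\kappa)$ in the second, such that for every guided path on $J$ and every target $w$ on $J$,*

$$r(J,w)^2+q(J,w)\le C\,r_0(J,w)^2 .$$

### 3.2. Proof of Theorem 3.1

If $b$ is symmetric, it suffices to sum the identities

$$2q_k(w)=|z_{k-1}-w|^2-|z_k-w|^2-|z_k-z_{k-1}|^2+2\varepsilon_k .$$

In the other case we use induction on $d$. The case $d=0$ is trivial, so assume the theorem in dimension $d-1$. All constants below depend only on $(d,\kappa)$. We abbreviate $r(J,w)$, $r_0(J,w)$, $q(J,w)$ to $r$, $r_0$, $q$.

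**Claim 3.2.** *There is $C_1\ge1$ such that, for every unit vector $e$,*

$$r^2+q\le C_1(r_0^2+rW),\qquad\text{where }\ \beta_k=b(z_k-z_{k-1},e),\quad W=\sum_k|\beta_k| .$$

*Proof.* The map $\pi u=u-b(u,e)e$ takes its values in the hyperplane $\operatorname{Ker}b(\cdot,e)$. It satisfies $|\pi u|\le2\kappa|u|$ and

$$b(\pi u,\pi v)=b(u,v)-b(u,e)\,b(e,v).$$

Give the points $\pi z_k$ the weights $4\kappa^2\varepsilon_k+2\kappa r|\beta_k|$, and denote by $q_k'$ the associated quantities. If $w'$ is $w$ or a guide of a subinterval, then $|w'-z_k|\le2r$ for all $k$. Hence $q_k'(\pi w')\ge q_k(w')$.

The projected path is therefore guided, and $\pi w$ is a target. The induction hypothesis gives

$$\max_k|\pi(z_k-w)|^2+q\le C(r_0^2+rW).$$

Finally, $|b(z_k-z_s,e)|\le\min(2\kappa r,W)$, so $b(z_k-w,e)^2\le2\kappa^2r_0^2+4\kappa rW$. □

**Claim 3.3.** *Let $|e|=1$ and $R>0$. Set $C_2=2C_1(1+2\kappa)$ and $C_3=C_1(\sqrt{C_1}+2)$.*

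(a) *If $w$ and $w+Re$ are targets on $J$ and $R\ge4C_1r$, then $q\le C_2r^2$, and $b(z_k-z_s,e)\ge-C_2r^2/R$ for all $k\in J$.*

(b) *If $w+Re$ and $w-Re$ are targets on $J$ and $R\ge C_3r_0$, then $r\le\sqrt{C_1}\,r_0$.*

*Proof.* (a) Since $q_k(w)+R\beta_k=q_k(w+Re)\ge0$, we have $\beta_k^-\le q_k(w)/R$. Thus $W\le2\kappa r+2q/R$, and Claim 3.2 yields $q\le C_1(1+2\kappa)r^2+q/2$. Both assertions follow.

(b) Here $w$ is a target and $|\beta_k|\le q_k(w)/R$. Put $\hat r_k=r([s,k],w)$. If $C_1\hat r_k\le R$, Claim 3.2 on $[s,k]$ gives $\hat r_k\le\sqrt{C_1}\,r_0$. Since $\hat r_s\le r_0$ and $\hat r_k\le\hat r_{k-1}+2r_0$, this applies to each $k$ in turn. □

**Claim 3.4.** *There is $C_4\ge1$ such that $r\le C_4r_0$.*

*Proof.* Identify $\mathcal H$ with $\mathbb R^d$. An *escape* is a sequence of guided paths, each with its own form $b$ and a target $w$, along which $r>0$ and $r_0/r\to0$. We omit the index of this sequence, and all limits refer to it. A unit vector $e$ is a *direction* of the escape if the paths have targets $\tilde w$ with

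$$|\tilde w-w|/r\to\infty,\qquad(\tilde w-w)/|\tilde w-w|\to e.$$

If the claim fails, an escape exists. Let $\theta=\min(1/\kappa,1/C_3)$. Choose an escape with directions $e_1,\dots,e_p$ at mutual distances at least $\theta$, with $p\ge0$ as large as possible. The maximum exists because the sphere is compact. Let $w_1,\dots,w_p$ be the corresponding targets.

By translation and dilation, assume $w=0$ and $r=1$. Set

$$\sigma=\Big(r_0+\sum_i|w_i|^{-1}\Big)^{1/2}\to0 .$$

Every step has length at most $\sigma^2$, and $|z_{t^*}|\ge1-\sigma^2$ for some $t^*\in J$. Let $t'\le t^*$ be the first index with $|z_{t'}|\ge1/2$. Let $s'$ be the last index before $t'$ with $|z_{s'}|\le\sigma$.

Take a guide $w'$ of $[s',t']$, and $j\in[s',t']$ with $|w'-z_j|\le\sigma^2$. Then

$$\sigma-2\sigma^2\le|w'|\le\tfrac12+2\sigma^2 .$$

After extraction, $|w'|\to\ell\in[0,\frac12]$ and $w'/|w'|\to e$.

*Case $\ell=0$.* Claim 3.3(a) gives $b(z_j-z_s,w_i/|w_i|)\ge-C_2\sigma^2$. Since $z_j-z_s=w'+O(\sigma^2)$, division by $|w'|$ gives $b(e,e_i)\ge-o(1)$. Hence $\kappa|e+e_i|\ge b(e,e+e_i)\ge1-o(1)$, and $|e+e_i|\ge\theta$.

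Let $j'$ be the first index after $j$ with $|z_{j'}-w'|\ge\sigma^{3/2}$. Eventually $j'\le t'$. We have $r_0([j,j'],w')\le2\sigma^2$ and $r([j,j'],w')\sim\sigma^{3/2}$. So the paths on $[j,j']$, with target $w'$, form an escape. The targets $w_1,\dots,w_p$ and $0$ give it the directions $e_1,\dots,e_p,-e$. This contradicts the maximality of $p$.

*Case $\ell>0$.* Let $j'$ be the first index after $s'$ with $|z_{j'}|\ge\sqrt\sigma$. Eventually $j'\le t'$. We have $r_0([s',j'],0)\le2\sigma$ and $r([s',j'],0)\sim\sqrt\sigma$. So the paths on $[s',j']$, with target $0$, form an escape. The targets $w_1,\dots,w_p,w'$ give it the directions $e_1,\dots,e_p,e$. By maximality, $|e-e_i|<\theta$ for some $i$.

Put $c=\ell w_i/|w_i|$. Eventually $2c$ lies on the segment $[0,w_i]$, so $0$ and $2c$ are targets on $J$. Moreover

$$r_0([j,t],c)\to\ell|e-e_i|<\ell/C_3 .$$

Claim 3.3(b) on $[j,t]$, with $R=\ell$, gives $|z_{t^*}-c|\le\sqrt{C_1}\,\ell/C_3\le\ell/3$. Thus $|z_{t^*}|\le2/3$, a contradiction. □

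We record a consequence. Let $w'$ be a guide of $I=[s',t']$, with associated index $j$. Claim 3.4 on $[j,t']$ gives $|z_{t'}-w'|\le2C_4\sqrt{\varepsilon(I)}$. Applying Claim 3.4 on $I$, we find $C_5\ge1$ such that

$$\max_{k\in I}|z_k-z_{s'}|\le C_5\Big(|z_{t'}-z_{s'}|+\sqrt{\varepsilon(I)}\Big).\tag{5}$$

**Claim 3.5.** *There are $\eta,C_6>0$ with the following property. Let $w$ be a target on $I=[s',t']$ and $\rho=|z_{s'}-w|$. If $\min_{k\in I}|z_k-w|\ge\rho/2$ and $\varepsilon(I)\le\eta^2\rho^2$, then $q(I,w)\le C_6\rho^2$.*

*Proof.* The case $\rho=0$ is trivial, so assume $\rho=1$. Take $\delta=1/(100C_1)$ and $\eta=\delta/(2C_5)$. By Claim 3.4, $|z_k-w|\le2C_4$ on $I$.

Set $t_0=s'$, and let $t_{i+1}$ be the first $k\in(t_i,t']$ with $|z_k-z_{t_i}|\ge\delta$, as long as there is one. By (5), the points $z_{t_i}$ are at mutual distances at least $\eta$. Their number is therefore bounded in terms of $(d,\kappa)$.

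The indices $t_i$ cut $I$ into boundedly many intervals $I'$. If $w'$ is a guide of $I'$, then $r(I',w')\le4\delta$ and $\frac14\le|w-w'|\le2C_4+1$. Claim 3.3(a), applied to the targets $w'$ and $w$, bounds $q(I',w')$. The difference $q(I',w)-q(I',w')$ equals $b(u,w-w')$, where $u$ is the total displacement on $I'$, so it is bounded too. □

It remains to bound $q$. Set $\tau_0=s$. While $\tau_i<t$, put $\rho_i=|z_{\tau_i}-w|$, and let $\tau_{i+1}$ be the first $k>\tau_i$ such that

$$|z_k-w|\le\rho_i/2,\qquad\text{or}\qquad\varepsilon([\tau_i,k])\ge\eta^2\rho_i^2,\qquad\text{or}\qquad k=t.$$

Let $I_i=[\tau_i,\tau_{i+1}]$. Claim 3.5 applies to $[\tau_i,\tau_{i+1}-1]$, and Claim 3.4 controls the last step. Therefore

$$q(I_i,w)\le C\big(\rho_i^2+\varepsilon(I_i)\big).$$

If $\tau_{i+1}<t$, the stopping rule and Claim 3.4 give $\rho_{i+1}^2\le\rho_i^2/4+C\varepsilon(I_i)$. Hence $\sum_i\rho_i^2\le Cr_0^2$, and $q\le Cr_0^2$. This proves Theorem 3.1. □

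## 4. Weak convergence results

### 4.1. Preliminaries

Define

$$D_n=\gamma_n\langle\xi_n,x_n-\bar x\rangle+\Psi(x_n).$$

By convexity, $D_n\ge F_n(x_n)\ge\omega_n$. Both convergence theorems will follow from the property

$$(B)\qquad(x_n)\text{ is bounded},\qquad\sum_n\Psi(x_n)<\infty,\qquad\sup_N\sum_{n\le N}D_n<\infty .$$

**Proposition 4.1.** *Assume $(B)$, $(\omega_n^-)\in l^1$ and $(\gamma_n)\notin l^1$. Then $\sum\gamma_n|\Phi(x_n)|<\infty$, and the following hold.*

(i) *If $(QC)$ holds and $\gamma_n\to0$, then $(x_n)$ converges weakly to some $x_\infty\in\mathcal S$.*

(ii) *If $(G)$ holds, then $(x_n)$ converges weakly to some $x_\infty\in\mathcal S$, and $f_i(x_n^i)\to f_i(x_\infty^i)$ for every $i$.*

*Proof.* The sequences $(D_n)$ and $(F_n(x_n))$ have summable negative parts, and their partial sums are bounded above. So both lie in $l^1$, and $\sum\gamma_n|\Phi(x_n)|<\infty$.

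For $w\in\mathcal V\cap\operatorname{dom}\Phi$, put $\psi_n(w)=b(x_n,w-\bar x)$. By (4) and convexity,

$$\psi_n(w)-\psi_{n-1}(w)=\gamma_n\langle\xi_n,\bar x-w\rangle\ge-\gamma_n\Phi(w)-\big(D_n-F_n(x_n)\big).\tag{6}$$

If $w\in\mathcal S$, the bounded sequence $(\psi_n(w))$ therefore converges. Two weak cluster points $w,w'\in\mathcal S$ of $(x_n)$ then satisfy $b(w-w',w-w')=0$, so they coincide.

All weak cluster points lie in $\mathcal V$, and $\liminf\Phi(x_n)\le0$ because $(\gamma_n)\notin l^1$. By lower semicontinuity, there is thus $x_\infty\in\mathcal S$ such that

$$\text{every subsequence along which }\limsup\Phi(x_n)\le0\text{ converges weakly to }x_\infty.\tag{7}$$

(i) Choose $\delta_n\downarrow0$ with $\sum\gamma_n|\Phi(x_n)|/\delta_n<\infty$, and let $N=\{n:\Phi(x_n)>\delta_n\}$. Then $\sum_{n\in N}\gamma_n<\infty$. The complement of $N$ is infinite, and $x_n\rightharpoonup x_\infty$ along it by (7).

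Fix $w\in\mathcal V\cap\operatorname{dom}\Phi$. For large $n\in N$, let $k<n<l$ be the nearest indices outside $N$. Summing (6), and using $\gamma_l\to0$, gives

$$\psi_k(w)-o(1)\le\psi_n(w)\le\psi_l(w)+o(1).$$

Hence $\psi_n(w)\to b(x_\infty,w-\bar x)$ along the whole sequence.

Let $x'$ be any weak cluster point. We have shown that $b(x'-x_\infty,w-\bar x)=0$ for all $w\in\mathcal V\cap\operatorname{dom}\Phi$, and so for all $w$ in the closure of this set. Now $x'\in\mathcal V\cap\overline{\operatorname{dom}\Phi}$, so Lemma 2.1 with $\theta=1$ puts $x'$ in that closure. Taking $w=x'$ and $w=x_\infty$, and subtracting, gives $x'=x_\infty$.

(ii) As in [4], set $\varphi_n=F_n(x_n)/\gamma_n$. By (3) and $(G)$, $\varphi_n\le\varphi_{n-1}+C\Psi(x_{n-1})$. Since $\sum\gamma_n|\varphi_n|<\infty$, we have $\liminf\varphi_n\le0$, and hence $\limsup\varphi_n\le0$. As $\Phi(x_n)\le\varphi_n$, (7) applies to the whole sequence.

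Finally, $\liminf f_i(x_n^i)\ge f_i(x_\infty^i)$ for each $i$, while $\limsup\Phi(x_n)\le\Phi(x_\infty)$. So each $f_i(x_n^i)$ converges to $f_i(x_\infty^i)$. □

### 4.2. Pairwise couplings

**Theorem 4.2.** *Assume that the coupling is pairwise, that $(\omega_n^-)\in l^1$ and that $(\gamma_n)\notin l^1$.*

(i) *If $(QC)$ holds and $\gamma_n\to0$, then $(x_n)$ converges weakly to a point of $\mathcal S$.*

(ii) *If $(G)$ holds, then $(x_n)$ converges weakly to some $x_\infty\in\mathcal S$, and $f_i(x_n^i)\to f_i(x_\infty^i)$ for every $i$.*

*Proof.* We use the energy of [1, 4],

$$h_n=\sum_i\alpha_i\|x_n^i-\bar x^i\|^2+\sum_{i<j}\|B_{ij}(x_n^j-\bar x^j)\|^2 .$$

Take $u=2(x_n-\bar x)$ in (2). Write $U_n=A_{ij}(x_n^i-\bar x^i)$ and $W_n=B_{ij}(x_n^j-\bar x^j)$. The pair $(i,j)$ contributes

$$2\langle U_n-W_{n-1},U_n\rangle-2\langle U_n-W_n,W_n\rangle=\|W_n\|^2-\|W_{n-1}\|^2+\|U_n-W_{n-1}\|^2+\|U_n-W_n\|^2 .$$

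Consequently

$$h_n-h_{n-1}+2D_n+\sum_i\alpha_i\|\Delta_n^i\|^2+\sum_{i<j}\|A_{ij}x_n^i-B_{ij}x_{n-1}^j\|^2=0.\tag{8}$$

Since $D_n\ge-\omega_n^-$, the sequence $(h_n)$ converges and $\sum_{n\le N}D_n\le h_0/2$. The last two terms of (8) are summable in $n$, so $\sum\Psi(x_n)<\infty$. Thus $(B)$ holds and Proposition 4.1 applies. □

Condition $(G)$ implies $(\gamma_n)\notin l^1$, so part (ii) contains [4, Theorem 4.4]. Part (i) admits, for instance, the doubling schedule $\gamma_n=2^{-k}$ for $2^k\le n<2^{k+1}$, which violates $(G)$.

### 4.3. General couplings

We come to the main result.

**Theorem 4.3.** *Assume that $R(\mathbf A)$ is closed, that $(QC)$ holds and that $(\gamma_n)\in l^2\setminus l^1$. Assume moreover:*

$(H_1)$ *$\dim\mathcal V<\infty$, or $b$ is symmetric on $\mathcal V$;*

$(H_2)$ *$(\gamma_n)$ is nonincreasing, or each $f_i$ is Lipschitz continuous on its domain.*

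*Then every sequence generated by $(\mathcal A)$ converges weakly to some $x_\infty\in\mathcal S$. The convergence is strong if $\dim\mathcal V<\infty$. If $(G)$ also holds, then $f_i(x_n^i)\to f_i(x_\infty^i)$ for every $i$.*

*Proof.* By Lemma 2.1 and the closedness of $R(\mathbf A)$, there is $\lambda>0$ such that $E=\Phi+\lambda\|\mathbf A\cdot\|$ is nonnegative and has the following property. For $x\in\operatorname{dom}\Phi$ and $0\le\sigma\le\|\mathbf Ax\|$, there is $y$ with

$$\|\mathbf Ay\|=\|\mathbf Ax\|-\sigma,\qquad E(y)\le E(x),\qquad\|y-x\|\le\lambda\sigma(1+\|x-\bar x\|).\tag{9}$$

Completing the square gives

$$H_n(x):=F_n(x)+\tfrac12\lambda^2\gamma_n^2=\gamma_nE(x)+\tfrac12\big(\|\mathbf Ax\|-\lambda\gamma_n\big)^2\ge0.\tag{10}$$

In particular $(\omega_n^-)\in l^1$. We shall prove $(B)$.

For $n\ge1$, write $E_n=E(x_n)$, $\eta_n=H_n(x_n)$ and $\rho_n=1+\|x_n-\bar x\|$. For $n\ge2$, define

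$$\mu_n=\|\Delta_n\|^2+\gamma_n^2+\begin{cases}|\eta_n-\eta_{n-1}|+(\gamma_{n-1}-\gamma_n)(1+E_{n-1})&\text{if }(\gamma_n)\text{ is nonincreasing},\\[2pt]|a_n^2-a_{n-1}^2|&\text{otherwise}.\end{cases}$$

**Claim 4.4.** *The sequence $(a_n)$ is bounded, $(\mu_n)\in l^1$, and $a_n^2\le C\rho_n^2\mu_n$.*

*Proof.* If $(\gamma_n)$ is nonincreasing, (3) gives

$$\eta_n+\alpha\|\Delta_n\|^2+(\gamma_{n-1}-\gamma_n)E_{n-1}\le\eta_{n-1}+\lambda(\gamma_{n-1}-\gamma_n)a_{n-1}.$$

By (10), $a_n\le C(1+\eta_n)$. The discrete Gronwall lemma shows that $(\eta_n)$ and $(a_n)$ are bounded. The positive parts of $\eta_n-\eta_{n-1}$ are then summable, and summing the inequality gives $(\mu_n)\in l^1$.

In the Lipschitz case, (3) gives

$$a_n^2+\alpha\|\Delta_n\|^2\le a_{n-1}^2+C\gamma_n^2,\tag{11}$$

with the same conclusions.

For the last assertion, apply (9) with $x=x_n$ and $\sigma=a_n$, and take $u=x_n-y$ in (2). Since $\mathbf Ay=0$ and $\Phi(y)\le\Phi(x_n)+\lambda a_n$, we get

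$$\langle\mathbf Ax_{n-1},\mathbf Ax_n\rangle\le C\rho_na_n\|\Delta_n\|+\lambda\gamma_na_n .$$

The left side is at least $a_n^2-\|\mathbf A\|\,\|\Delta_n\|a_n$. Hence $a_n\le C(\rho_n\|\Delta_n\|+\gamma_n)$. □

**Claim 4.5.** *Let $I=[s,t]$ with $s\ge1$, and $\mu(I)=\sum_{s<n\le t}\mu_n$. There are $j\in I$ and $y\in\mathcal X$ such that $\|y-x_j\|\le C\rho_j\sqrt{\mu(I)}$ and, for all $n\in I$,*

$$F_n(y)\le F_n(x_n)+\tfrac12\lambda^2\gamma_n^2.\tag{12}$$

*Proof.* Let $j$ minimize $E_n$ over $I$. For $n\in I$, put

$$\chi_n=\eta_n-\gamma_nE_j\ge\tfrac12(a_n-\lambda\gamma_n)^2 .$$

Equality holds for $n=j$. We first show that

$$a_j-\lambda\gamma_n\le\sqrt{2\chi_n}+C'\sqrt{\mu(I)}\qquad(n\in I)\tag{13}$$

for a constant $C'$ independent of $I$.

If $(\gamma_n)$ is nonincreasing, the choice of $j$ gives $|\gamma_n-\gamma_j|E_j\le\sum_{s<k\le t}(\gamma_{k-1}-\gamma_k)E_{k-1}$. Hence $|\chi_n-\chi_j|\le\mu(I)$. Also $|\gamma_n-\gamma_j|^2\le\gamma_1\mu(I)$. Since $a_j-\lambda\gamma_j\le\sqrt{2\chi_j}$, (13) follows. In the other case, (13) follows from $|a_j-a_n|^2\le|a_j^2-a_n^2|\le\mu(I)$.

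Now apply (9) to $x_j$ with $\sigma=\min\big(a_j,C'\sqrt{\mu(I)}\big)$. By (13),

$$-\lambda\gamma_n\le\|\mathbf Ay\|-\lambda\gamma_n\le\sqrt{2\chi_n}.$$

Then (10) gives $H_n(y)\le\gamma_nE_j+\chi_n+\frac12\lambda^2\gamma_n^2=H_n(x_n)+\frac12\lambda^2\gamma_n^2$, which is (12). □

**Claim 4.6.** *If $y$ satisfies (12) at an index $n\ge2$, then*

$$b(v_n-v_{n-1},\Pi y-v_n)\ge-C\rho_n^2\mu_n .$$

*Proof.* By (2), $\gamma_n\|\xi_n\|\le C(\|\Delta_n\|+a_n)$. By (4), the left side equals

$$\gamma_n\langle\xi_n,x_n-y\rangle-\gamma_n\big\langle\xi_n,(x_n-y)-\Pi(x_n-y)\big\rangle .$$

By convexity and (12), this is at least

$$\tfrac12\|\mathbf Ay\|^2-\tfrac12a_n^2-\tfrac12\lambda^2\gamma_n^2-C(\|\Delta_n\|+a_n)(a_n+\|\mathbf Ay\|).$$

Minimize over the value of $\|\mathbf Ay\|$ and use Claim 4.4. □

Fix $1\le s<t$ and set $\rho=\max_{s\le n\le t}\rho_n$. Give the points $(v_n)_{s\le n\le t}$ of $\mathcal V$ the weights $\varepsilon_n=K\rho^2\mu_n$, where $K$ is large and independent of $s,t$. By Claims 4.5 and 4.6, this path is guided. The point $\bar x$ satisfies (12) for every $n$, by (10), so it is a target. In view of $(H_1)$, Theorem 3.1 gives

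$$\max_{s\le n\le t}|v_n-\bar x|^2+\sum_{s<n\le t}q_n(\bar x)\le C\Big(|v_s-\bar x|^2+\rho^2\sum_{n>s}\mu_n\Big),\tag{14}$$

with $C$ independent of $s,t$.

Since $(a_n)$ is bounded, $\rho^2\le C\big(1+\max_{s\le n\le t}|v_n-\bar x|^2\big)$. Fix $s$ so large that the last term of (14) can be absorbed. Then $\rho$ is bounded independently of $t$. So $(x_n)$ is bounded, and $\sum a_n^2<\infty$ by Claim 4.4. Finally, (4) gives

$$D_n=b(v_n-v_{n-1},\bar x-v_n)+\gamma_n\langle\xi_n,x_n-v_n\rangle+\Psi(x_n)\le q_n(\bar x)+C\mu_n .$$

Together with (14), this proves $(B)$, and Proposition 4.1 applies. If $\dim\mathcal V<\infty$, then $(v_n)$ converges strongly and $x_n-v_n\to0$. □

**Remark 4.7.** The iterates in Theorem 4.3 can have infinite length. Take $\Phi=\langle\xi,\cdot\rangle$ with $0\ne\xi\in\mathcal V^\perp$, and $\gamma_n=(2+(-1)^n)/n$. By (2), $\gamma_n\xi$ is a fixed bounded linear function of $(x_{n-1},x_n)$. Finite length would thus force $\sum|\gamma_{n+1}-\gamma_n|<\infty$, which is false.

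**Remark 4.8.** The first three hypotheses of Theorem 4.3 include the sufficient conditions for $(\omega_n^-)\in l^1$ given in [4, Proposition 4.3(i)]. For non-pairwise couplings we do not treat nonclosed ranges, nor sequences $(\gamma_n)\notin l^2$.

## 5. Sharpness of the hypotheses

### 5.1. Necessity of $(H_1)$

We say that block $i$ is *determining* if $\|w\|\le C\|w^i\|$ for all $w\in\mathcal V$. This is the case, for example, when the constraint expresses the other blocks as bounded linear functions of block $i$.

The construction below uses infinitely many fresh coordinates and separated time scales, in the tradition of Baillon's example [6].

**Lemma 5.1.** *If $(H_1)$ fails, there are points $p_n\in\mathcal V$ $(n\ge0)$ and numbers $\beta_j>0$ such that $|p_n|\to\infty$, $d_j:=p_j-p_{j-1}\to0$, and*

$$b(d_j,-p_j)\ge\beta_j,\qquad b(d_j,p_n-p_j)\ge\beta_j\qquad(n>j\ge1).$$

*Proof.* Choose $e',e''\in\mathcal V$ with $|e'|=|e''|=1$ and $b(e',e'')=-b(e'',e')=\tau>0$. As $\dim\mathcal V=\infty$, we can successively choose $e_0,e_1,\ldots\in\mathcal V$ with $|e_k|=1$, each $b$-orthogonal on both sides to $e'$, $e''$ and the preceding ones. For $\eta=1/(16\kappa)$ and an integer $L\ge2$, put $s_n=c_n+u_n$, where

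$$c_n=\sqrt{\eta L}\,\Big(\cos\frac nL\;e'+\sin\frac nL\;e''\Big),\qquad u_n=\sum_{k=0}^{n-1}\min\Big(1,\frac{n-k}L\Big)e_k .$$

For $j\ge L$ we have $u_j-u_{j-1}=\frac1L\sum_{l=1}^Le_{j-l}$. Hence

$$b(s_j-s_{j-1},s_j)=\frac{L+1}{2L}+\eta L\Big(1-\cos\frac1L-\tau\sin\frac1L\Big)=:\nu_0 .$$

This tends to $\frac12-\eta\tau$ as $L\to\infty$. Fix $L$ with $\nu_0<\frac12$, and then $\nu$ with $\max(\nu_0,0)<\nu<\frac12$.

For $n>j$ and $t=\min(1,(n-j)/L)$, we have

$$b(u_j-u_{j-1},u_n-u_j)=\frac1{L^2}\sum_{l=1}^L\min(n-j,L-l)\ge\frac t4,\qquad|b(c_j-c_{j-1},c_n-c_j)|\le2\kappa\eta t=\frac t8 .$$

Thus $b(s_j-s_{j-1},s_n-s_j)\ge1/(8L)$. Moreover $b(s_j,s_n)=j+O(1)$, uniformly in $n\ge j$.

Set $p_n=n^{-\nu}s_n$, so that $|p_n|\to\infty$. Then

$$d_j=(j-1)^{-\nu}(s_j-s_{j-1}-\theta_js_j),\qquad\theta_j=1-(1-1/j)^\nu=\nu/j+O(j^{-2}),$$

and $d_j\to0$. Let $M_{jn}=b(s_j-s_{j-1}-\theta_js_j,s_n)$. The estimates above give $M_{jj}=\nu_0-\nu+O(1/j)$, and $M_{jn}-M_{jj}\ge1/(8L)-O(1/j)$ for $n>j$. So for large $j$ we have $M_{jj}<0$ and $M_{jn}\ge M_{jj}$.

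Since $b(d_j,p_n)=(j-1)^{-\nu}n^{-\nu}M_{jn}$, both required inequalities hold with

$$\beta_j=(j-1)^{-\nu}\big(j^{-\nu}-(j+1)^{-\nu}\big)|M_{jj}| .$$

Discard the first terms and renumber. □

**Theorem 5.2.** *Assume that $R(\mathbf A)$ is closed, that block $i$ is determining and that $(H_1)$ fails. Let $\gamma_n\to0$ and $(\gamma_n)\notin l^1$. There is a convex Lipschitz function $f_i$ of class $\mathcal C^1$ such that, with $f_j=0$ for $j\ne i$, we have $\mathcal S\ne\emptyset$, $(QC)$ and $\omega_n\equiv0$, while $\|x_n\|\to\infty$ for some initial point.*

*Proof.* All runs of $(\mathcal A)$ start from $p_0$. We use two facts about runs with a $1$-Lipschitz differentiable convex objective.

First, (2) and the closedness of $R(\mathbf A)$ give $a_{k-1}\le C(\|\Delta_k\|+\gamma_k)$. With (11), which now holds for all $k\ge1$, this yields

$$a_k^2\le\theta a_{k-1}^2+C\gamma_k^2\qquad\text{for some }\theta<1.\tag{15}$$

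So there is a sequence $\delta_k\to0$, independent of the objective, with $\|x_k-v_k\|+\|v_k-v_{k-1}\|\le\delta_k$.

Second, suppose the gradients of two objectives differ uniformly by at most $\epsilon$. Subtracting the equations (2) and using (1) and monotonicity gives $\|x_k'-x_k\|\le C(\|x_{k-1}'-x_{k-1}\|+\gamma_k\epsilon)$. So each iterate depends continuously on the gradient.

Since block $i$ is determining, there are $g_j\in\mathcal X_i$ with $\langle g_j,w^i\rangle=b(d_j,w)$ for all $w\in\mathcal V$. Let $\phi(t)=\sqrt{1+(t^+)^2}-1$. We construct points $y_n\in\mathcal V$, numbers $\lambda_n\in(0,2^{-n}/\|g_n\|]$ and increasing integers $T_n$. We start from $y_0=p_0$ and $\Phi_0=0$, and set

$$\ell_n(x)=\langle g_n,(y_{n-1}+d_n-x)^i\rangle,\qquad\Phi_n=\sum_{j\le n}\lambda_j\,\phi\circ\ell_j,\qquad\Sigma_n=[y_{n-1},y_{n-1}+d_n].$$

Let $(x_k^{(n)})_k$ be the run with objective $\Phi_n$, and put $r_n=y_n-y_{n-1}-d_n$. We require:

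1. $x_k^{(n)}\to y_n$ as $k\to\infty$, and $\ell_n(y_n)\le0$;
2. $\|r_n\|\le2^{-n}$, and $|b(d_j,r_n)|\le2^{-n-1}\beta_j$ for $j\le n$;
3. $\|x_k^{(n)}-x_k^{(n-1)}\|\le2^{-n}$ for $k\le T_n$, and $d(x_k^{(n)},\Sigma_n)\le1$ for $k\ge T_n$.

Assume this done up to $n-1$. We have $y_l=p_l+r_1+\dots+r_l$. So Lemma 5.1 and requirement 2 give $\ell_j\le-\beta_j/2$ at both ends of $\Sigma_n$, hence on $\Sigma_n$, for all $j\le n-2$.

Let $\zeta>0$ be small. Choose $T_n$ so that $\delta_k\le\zeta$ for $k\ge T_n$ and $\|\Pi x_{T_n}^{(n-1)}-y_{n-1}\|<\zeta$. Then choose $\lambda_n$ so small that the first half of requirement 3 holds and the new run, written $(x_k)$, satisfies $\|v_{T_n}-y_{n-1}\|<\zeta$. By (4),

$$v_k-v_{k-1}=\gamma_k\sum_{j\le n}\lambda_j\,\phi'(\ell_j(x_k))\,d_j.\tag{16}$$

We claim that, for $k\ge T_n$,

$$v_k=v_{T_n}+s_kd_{n-1}+t_kd_n,\qquad0\le s_k\le O(\zeta),\qquad0\le t_k\le1+O(\zeta),$$

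with $(s_k)$ and $(t_k)$ nondecreasing. The implied constants do not depend on $k$, $\zeta$ or $\lambda_n$, and the term in $s_k$ is absent if $n=1$.

Indeed, if this holds at $k-1$, then $x_k$ is within $O(\zeta)$ of $\Sigma_n$. So $\ell_j(x_k)<0$ for $j\le n-2$, and (16) gives the representation at $k$. Since $\ell_{n-1}(y_{n-1})\le0$ and $b(d_{n-1},d_n)>0$, we have

$$\ell_{n-1}(x_k)\le-s_k|d_{n-1}|^2+2\zeta\|g_{n-1}\| .$$

The coefficient $s_k$ exceeds $s_{k-1}$ only if the left side is positive. Hence $s_k\le2\zeta\|g_{n-1}\|/|d_{n-1}|^2$. It follows that

$$\ell_n(x_k)=(1-t_k)|d_n|^2+O(\zeta),$$

and the same argument bounds $t_k$. The claim is proved.

Thus $(x_k)$ converges to some $y_n\in\mathcal V$. Since $(t_k)$ is bounded and $(\gamma_k)\notin l^1$, we have $\ell_n(y_n)\le0$. Therefore $\lim t_k=1+O(\zeta)$ and $r_n=O(\zeta)$. All the requirements hold for small $\zeta$.

Now let $\Phi=\sum_j\lambda_j\,\phi\circ\ell_j$ and $y_*=\sum_lr_l\in\mathcal V$. For every $j$,

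$$\ell_j(y_*)=b(d_j,p_j)-\sum_{l\ge j}b(d_j,r_l)<0 .$$

So $\Phi(y_*)=0$. The function $\Phi$ is nonnegative, convex, $1$-Lipschitz and $\mathcal C^1$, and it depends only on $x^i$. In particular $y_*\in\mathcal S$, $(QC)$ holds and $\omega_n\equiv0$.

The run with objective $\Phi$ is $x_k=\lim_nx_k^{(n)}$. For $T_n\le k\le T_{n+1}$, requirements 2 and 3 give $\|x_k-p_{n-1}\|\le3+\|d_n\|$. Hence $\|x_k\|\to\infty$. □

Theorems 4.3 and 5.2 combine into an exact criterion.

**Corollary 5.3.** *Assume that $R(\mathbf A)$ is closed and that some block is determining. Fix any $\alpha_i>0$ and any $(\gamma_n)\in l^2\setminus l^1$. Algorithm $(\mathcal A)$ converges weakly to a solution, for all initial points and all convex Lipschitz $f_1,\dots,f_m$ with $\mathcal S\ne\emptyset$, if and only if $\dim\mathcal V<\infty$ or $b$ is symmetric on $\mathcal V$.*

**Example 5.4.** Take $\mathcal X_1=l^2$, $\mathcal X_2=\mathcal X_3=\mathbb R$ and $\mathcal Z=\mathbb R^2$. Let $A_1$ extract the first two coordinates, and let $A_2t=(t,0)$, $A_3t=(t,t)$. Block 1 is determining. On $\mathcal V$ we have $b(u,v)-b(v,u)=u^2v^3-v^2u^3$ (superscripts denote blocks), which does not vanish identically. Theorem 5.2 applies. So the statement of [4, Theorem 4.4] is false for three blocks, however large the costs-to-move.

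### 5.2. Hypothesis $(H_2)$ cannot be dropped

**Example 5.5.** Take eight scalar blocks and $\alpha_i=1/10$. Let $f_i(t)=t^4$ for $i\le4$ and $f_i=0$ for $i>4$. Put $\mathbf 1=(1,\dots,1)$, $e=(1,1,1,1,0,0,0,0)$ and $s=2e-\mathbf 1$. Choose $\mathbf A$ with

$$\mathbf A^*\mathbf A=ss^{T}+\tfrac1{10}\big(I-\tfrac18\mathbf 1\mathbf 1^{T}\big).$$

Then $\mathcal V=\mathbb R\mathbf 1$ and $\mathcal S=\{0\}$. By (1), $b(\mathbf 1,\mathbf 1)=5.15$ and $b(e,e)=10.675$.

Let $\|x-t\mathbf 1\|\le1$ with $|t|\ge1$, and let $x'$ be the result of one sweep with $\gamma=1/j$. Taking $u=x'$ in (2) gives $\|x'\|\le C|t|$. Then (2) gives $\gamma\|\nabla\Phi(x')\|\le C|t|$. So the first four coordinates of $x'$ are $O(\epsilon)$, where $\epsilon=(j|t|)^{1/3}$.

Taking $u=\mathbf 1-e$ in (2) gives $b(x'-x,\mathbf 1-e)=O(1)$. The form $b(\cdot,e)$ involves only the first four coordinates, so $b(x'-x,e)=-t\,b(e,e)+O(\epsilon)$. Hence $\Pi x'=t'\mathbf 1$ with

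$$t'=\Big(1-\frac{10.675}{5.15}\Big)t+O(\epsilon).$$

The factor is below $-1.07$, so $|t'|\ge1.05|t|$ as soon as $t^2\ge Cj$.

By (4) and (15), sweeps with $\gamma=0$ starting from $x'$ converge to $\Pi x'$. By continuity, finitely many sweeps with positive parameters of total sum at most $2^{-j}$ bring $x'$ within distance $1$ of $t'\mathbf 1$.

Start from a large $t$ and repeat this for $j=1,2,\dots$. We obtain $(\gamma_n)\in l^2\setminus l^1$ and an unbounded sequence $(x_n)$. All the hypotheses of Theorem 4.3 hold except $(H_2)$.

## 6. Application to domain decomposition for PDE's

Let $\Omega\subset\mathbb R^N$ be a bounded $\mathcal C^2$ domain, decomposed into nonoverlapping Lipschitz subdomains $\Omega_1,\dots,\Omega_m$. Put $\Gamma_{ij}=\partial\Omega_i\cap\partial\Omega_j$. We assume that, up to sets of zero surface measure, each $\partial\Omega_i$ is the disjoint union of $\partial\Omega_i\cap\partial\Omega$ and the $\Gamma_{ij}$, $j\ne i$. Given $g\in L^2(\Omega)$ with zero mean, consider the Neumann problem

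$$-\Delta w=g\ \text{ in }\Omega,\qquad\partial w/\partial\nu=0\ \text{ on }\partial\Omega .$$

Take $\mathcal X_i=H^1(\Omega_i)$ and $\mathcal Z_{ij}=L^2(\Gamma_{ij})$, let $A_{ij},B_{ij}$ be the trace operators, and set

$$f_i(u)=\frac12\int_{\Omega_i}|\nabla u|^2-\int_{\Omega_i}gu .$$

Then $\mathcal V$ identifies with $H^1(\Omega)$, and $\mathcal S$ with the set of weak solutions. The next result extends [4, Theorem 6.1] to any number of subdomains and removes condition $(G)$ from it.

**Theorem 6.1.** *For every positive sequence $(\gamma_n)\in l^2\setminus l^1$, the iterates of $(\mathcal A)$ converge strongly in $\prod_iH^1(\Omega_i)$ to a solution of the Neumann problem.*

*Proof.* Condition $(QC)$ holds because the $f_i$ are finite. As in [4], a solution $\widehat w$ belongs to $H^2(\Omega)$ by elliptic regularity. Convexity and Green's formula give

$$\Phi(u)-\Phi(\widehat w)\ge\sum_{i<j}\int_{\Gamma_{ij}}\frac{\partial\widehat w}{\partial\nu_i}(u^i-u^j)\ge-C\|\mathbf Au\|,$$

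where $\nu_i$ is the outer normal to $\Omega_i$. Hence $\omega_n^-\le C\gamma_n^2$, and Theorem 4.2(i) gives $x_n\rightharpoonup x_\infty\in\mathcal S$.

By Proposition 4.1, $\Phi(x_n)\to\Phi(x_\infty)$ along a subsequence. Along it the Dirichlet energies converge. With Rellich's theorem, this subsequence converges strongly. Finally take $\bar x=x_\infty$ in (8). The sequence $(h_n)$ converges and has a subsequence tending to $0$, so $h_n\to0$. □

## References

[1] H. Attouch, J. Bolte, P. Redont, A. Soubeyran, Alternating proximal algorithms for weakly coupled convex minimization problems. Applications to dynamical games and PDE's, *J. Convex Anal.* 15 (2008), 485–506.

[2] H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.* 137 (2013), 91–129.

[3] H. Attouch, A. Cabot, M.-O. Czarnecki, Asymptotic behavior of nonautonomous monotone and subgradient evolution equations, arXiv:1601.00767.

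[4] H. Attouch, A. Cabot, P. Frankel, J. Peypouquet, Alternating proximal algorithms for constrained variational inequalities. Application to domain decomposition for PDE's, preprint of February 13, 2010 (whose numbering is used here); published version in *Nonlinear Anal.* 74 (2011).

[5] H. Attouch, M.-O. Czarnecki, J. Peypouquet, Prox-penalization and splitting methods for constrained variational problems, *SIAM J. Optim.* 21 (2011), 149–173.

[6] J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *J. Funct. Anal.* 28 (1978), 369–376.

[7] R. I. Boţ, E. Chenchene, E. R. Csetnek, D. A. Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389.

[8] A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, *SIAM J. Optim.* 15 (2005), 555–572.

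[9] C. Chen, B. He, Y. Ye, X. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, *Math. Program.* 155 (2016), 57–79.

[10] M.-O. Czarnecki, N. Noun, J. Peypouquet, Splitting forward-backward penalty scheme for constrained variational problems, *J. Convex Anal.* 23 (2016), 531–565.

[11] A. Daniilidis, R. Deville, E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, arXiv:1802.09637.

[12] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata* 38 (1991), 211–227.

[13] S. M. Robinson, Regularity and stability for convex multivalued functions, *Math. Oper. Res.* 1 (1976), 130–143.

[14] E. Stepanov, Y. Teplitskaya, Self-contracted curves have finite length, *J. London Math. Soc.* 96 (2017), 455–481.

[15] M. Tao, X. Yuan, Convergence analysis of the direct extension of ADMM for multiple-block separable convex minimization, arXiv:1609.07221.

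[16] Q. Tran-Dinh, Proximal alternating penalty algorithms for constrained convex optimization, arXiv:1711.01367.
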